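# Link conditions for identifying nonignorable nonresponse with categorical instruments in location models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a nonignorable response mechanism $\Psi(\alpha+\beta y)$, with a known smooth link $\Psi$, when a categorical instrument shifts the location of the respondents' outcome density. Existing results require either a monotone likelihood ratio or the Logistic link. We first show that a binary instrument identifies $(\alpha,\beta)$ for every positive error density if and only if $\ell=\log(\Psi'/\Psi^2)$ satisfies $(t-s)\{\ell'(s)-\ell'(t)\}\le 4$ for all $s,t$. The Logistic link is the only symmetric link with this property. We then show that, for the Probit, Robit and complementary log-log links, no finite number of levels gives such a guarantee. For any $q$-level instrument, any two mechanisms with different slopes of the same sign are observationally equivalent under some $q$-component normal mixture. Among symmetric links whose log-density has a limiting slope in the tail, there is a dichotomy: two levels suffice for the Logistic link, and no finite number suffices for any other. Finally, for Robit links and a binary instrument, unidentifiable models lie arbitrarily close to the normal model.

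## 1. Introduction

When an outcome is missing not at random, its distribution is usually recovered with the help of an instrument, or shadow variable. This is a covariate that predicts the outcome and is excluded from the response mechanism. An instrument yields nonparametric identification under a completeness condition (D'Haultfœuille, 2010; Miao et al., 2024). Completeness cannot hold when the outcome is continuous and the instrument has finitely many levels, a limitation that continues to arise in applications (Lee, Morikawa and Kim, 2026). One must then restrict the response mechanism. It is convenient to place any further assumptions on the respondents' outcome distribution, because that distribution is observed (Riddles, Kim and Im, 2016).

Two kinds of sufficient condition are available. The first restricts the outcome. Following Wang, Shao and Kim (2014), Beppu and Morikawa (2024) proved that two levels of an instrument identify the mechanism, for any known continuous strictly monotone link, if the respondents' densities at those levels differ and have a monotone ratio. They applied the result with a binary instrument, normal errors, and Logistic and Robit (Student $t$) links. They noted that mixture models lie outside their framework.

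The second kind restricts the link. With the Logistic link, Li, Qin and Liu (2023) obtained identification in a location model with an unspecified error distribution, and Beppu et al. (2022) treated mixtures of exponential families. Both use a closed form for the response rate that is special to this link.

It is natural to ask whether the monotone likelihood ratio can be dropped for other links, perhaps at the price of a few more levels. We answer this question in the location model.

1. For a binary instrument, we give a necessary and sufficient condition on a smooth link for identification under every positive error density (Theorem 3.1). It admits links other than the Logistic, but no other symmetric one (Corollary 3.2).
2. For the Probit, Robit and complementary log-log links, every instrument with $q$ levels fails for some $q$-component normal mixture. The two confounded slopes can be any distinct numbers of the same sign (Theorem 3.4).
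3. Every categorical instrument fails, for some error density, under every symmetric non-Logistic link with a regular tail (Theorem 3.5).
4. For Robit links and a binary instrument, no test can confirm identifiability once two-component normal mixtures are allowed, even if the errors are in fact normal (Proposition 3.7).

These results reverse the ranking of links found by Miao, Ding and Geng (2016). They assumed a normal or normal mixture model for the complete data and used no instrument. In that setting the Probit and Robit mechanisms are identifiable, while the Logistic mechanism may not be.

Section 2 describes the model, and Section 3 states the results. Section 4 gives a numerical example, and Section 5 concludes. The proofs are in the Appendix.

## 2. Basic setup

### 2.1 Observed likelihood

Let $y$ be a real outcome, $\delta$ its response indicator, and $z\in\{1,\dots,q\}$ a fully observed instrument. We assume that $q\ge2$ and that each level has positive probability. The following two conditions are in force throughout.

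**(C1)** $P(\delta=1\mid y,z)=\Psi(\alpha+\beta y)$, where $\phi=(\alpha,\beta)\in\mathbb R^2$ and $\Psi$ is a known distribution function with a positive, continuously differentiable density $\psi$.

**(C2)** $p(y\mid z=j,\delta=1)=f(y-\mu_j)$, where $f$ is a positive density on $\mathbb R$ and $\mu_1<\dots<\mu_q$.

We call $\mu=(\mu_1,\dots,\mu_q)$ the shifts. Define the odds of nonresponse and two derived functions by
$$
w=\frac{1-\Psi}{\Psi},\qquad v=-w'=\frac{\psi}{\Psi^2},\qquad \ell=\log v,
$$
and put
$$
R_j(\phi)=\int w(\alpha+\beta y)f(y-\mu_j)\,dy .
$$
A parameter $\phi$ is *admissible* if every $R_j(\phi)$ is finite. This is the integrability condition of Beppu and Morikawa (2024). By Bayes' formula, an admissible $\phi$ determines exactly one law of $(y,\delta)$ given $z$ that satisfies (C1) and (C2). For this law,
$$
p(y\mid z=j)=\frac{f(y-\mu_j)}{\{1+R_j(\phi)\}\Psi(\alpha+\beta y)},\qquad P(\delta=1\mid z=j)=\frac1{1+R_j(\phi)} .
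$$
The densities $f(\cdot-\mu_j)$ are observed, so the observed likelihood depends on $\phi$ only through $R_1(\phi),\dots,R_q(\phi)$.

We suppress other covariates $\boldsymbol u$. The positive results apply separately at each value of $\boldsymbol u$. The counterexamples carry over to respondents' densities $f\{y-a(\boldsymbol u)-\mu_j\}$ and mechanisms $\Psi\{h(\boldsymbol u)+\beta y\}$ on setting $h(\boldsymbol u)=\alpha-\beta a(\boldsymbol u)$. This requires the model for $h$ to contain these functions, as it does when $a$ and $h$ are linear.

### 2.2 Mixture errors

Let $\rho$ be the standard normal density if $\Psi(t)\ge\exp(-Mt^2)$ for some $M$ and all sufficiently negative $t$. This covers the Logistic, Probit, Robit and complementary log-log links. For a link with a lighter lower tail, normal errors can violate admissibility, and we instead take $\rho(x)\propto e^{-x^2}\Psi(-x^2)$. A *$q$-component mixture with scale $\sigma$* is a density
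$$
f(x)=\sum_{i=1}^q \frac{p_i}{\sigma}\,\rho\!\left(\frac{x-x_i}{\sigma}\right),\qquad p_i\ge0,\quad \sum_{i=1}^q p_i=1 .
$$

## 3. Identifiability

### 3.1 Definition of identification

Two admissible parameters $\phi$ and $\tilde\phi=(\tilde\alpha,\tilde\beta)$ are *equivalent* if they give the same observed law, that is, if
$$
\int K(y)f(y-\mu_j)\,dy=0\quad(j=1,\dots,q),\qquad K(y)=w(\alpha+\beta y)-w(\tilde\alpha+\tilde\beta y). \tag{1}
$$
The model is *identifiable* at $(f,\mu)$ if no two distinct admissible parameters are equivalent.

Because $w$ is strictly decreasing, $R_1(\phi)-R_2(\phi)$ has the sign of $\beta$, and $R_1(\phi)$ is strictly decreasing in $\alpha$. Distinct equivalent parameters must therefore satisfy
$$
\beta\ne\tilde\beta,\qquad \beta\tilde\beta>0. \tag{2}
$$
If $\beta<\tilde\beta$, then $K(y)$ has the sign of $y-y^*$, where $y^*=(\alpha-\tilde\alpha)/(\tilde\beta-\beta)$. For equivalent parameters with finite outcome means, (1) then gives
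$$
E_\phi[y\mid z=j]-E_{\tilde\phi}[y\mid z=j]=\frac{\int (y-y^*)K(y)f(y-\mu_j)\,dy}{1+R_j(\phi)}>0 \tag{3}
$$
for every $j$. Thus, in each counterexample below, $E[y]$ is unidentified as well.

If $f$ is log-concave, the ratio $f(y-\mu_2)/f(y-\mu_1)$ is monotone, and the theorem of Beppu and Morikawa (2024) gives identifiability for every link. We ask what remains when $f$ is unrestricted.

### 3.2 Binary instruments

The answer is governed by the following condition, which involves only the link.

**(C3)** $(t-s)\{\ell'(s)-\ell'(t)\}\le4$ for all $s,t\in\mathbb R$.

**Theorem 3.1.** *Let $q=2$ and fix $\mu_1<\mu_2$. The following statements are equivalent.*

*(a) The model is identifiable for every positive density $f$.*

*(b) The model is identifiable for every two-component mixture $f$.*

*(c) Condition (C3) holds.*

Under (C3), an instrument with more levels also gives identifiability, since any two of its levels do. We call a link *symmetric* if $\Psi(-t)=1-\Psi(t)$, and *Logistic* if $\Psi(t)=1/(1+e^{-\lambda t})$ for some $\lambda>0$.

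**Corollary 3.2.** *A symmetric link satisfies (C3) if and only if it is Logistic.*

The identification of the Logistic mechanism is due to Li, Qin and Liu (2023). Theorem 3.1 also covers links for which their closed form is unavailable.

**Example 3.3 (Links satisfying (C3)).** Condition (C3) holds whenever $\ell$ is convex. This is the case for the log-log link $\Psi(t)=\exp(-e^{-t})$, where $\ell(t)=e^{-t}-t$. For the skewed Logistic links $\Psi(t)=(1+e^{-t})^{-a}$ with $a>0$,
$$
\ell'(t)=-1-\frac{a-1}{1+e^t}.
$$
If $a\ge1$, then $\ell$ is convex, so a binary instrument identifies the model for all errors, including all finite normal mixtures. If $a<1$, then $\ell'(-\infty)>\ell'(+\infty)$, so (C3) fails.

### 3.3 Instruments with many levels

Each level adds an equation to (1), while the number of unknown parameters remains two. One might therefore expect a few additional levels to restore identifiability when (C3) fails. For the usual links, they do not.

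**Theorem 3.4.** *Let $\Psi$ be the Probit link, a Robit link with any degrees of freedom $\nu>0$, or the complementary log-log link $1-\exp(-e^t)$. Fix any $q\ge2$, any shifts $\mu$, and any $\phi,\tilde\phi$ satisfying (2). Then, for every sufficiently small $\sigma>0$, there is a $q$-component normal mixture with common variance $\sigma^2$ under which $\phi$ and $\tilde\phi$ are admissible and equivalent.*

Since (2) is necessary for equivalence, the set of pairs in Theorem 3.4 cannot be enlarged. For these links, the sign is the only feature of $\beta$ that a categorical instrument is guaranteed to reveal. When $q=2$, the number of components is also optimal, because a single normal density is log-concave.

The next result shows that this failure is the rule among symmetric links.

**(C4)** The link is symmetric, and $-\psi'(t)/\psi(t)$ has a limit $\lambda\in[0,\infty]$ as $t\to\infty$.

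The limit exists for every log-concave $\psi$. It equals $\infty$ for the Probit link and $0$ for the Robit links.

**Theorem 3.5.** *Assume (C4), and fix any $q\ge2$ and any shifts $\mu$. The model is identifiable for every positive density $f$ if and only if the link is Logistic. If the link is not Logistic, then for every $\phi$ with $\beta\neq0$ and every neighbourhood of $\phi$, there are a parameter $\tilde\phi\ne\phi$ in that neighbourhood and a $q$-component mixture under which $\phi$ and $\tilde\phi$ are admissible and equivalent.*

In particular, any nontrivial smooth symmetric modification of the Logistic link on a bounded interval, however small, raises the required number of levels from two to infinity. Symmetry cannot be removed from this dichotomy.

**Example 3.6 (Two levels fail, but six suffice).** Let $w(t)=e^{-t}(t^2+2t+3)$, so that $v(t)=e^{-t}(1+t^2)$. Then $\ell'(t)=-1+2t/(1+t^2)$, and (C3) fails for $s=1$ and large $t$. On the other hand, $R_j(\phi)=e^{-\beta\mu_j}Q_\phi(\mu_j)$ for a nonzero polynomial $Q_\phi$ of degree at most two. By Rolle's theorem, $e^{-\beta x}Q_\phi(x)-e^{-\tilde\beta x}Q_{\tilde\phi}(x)$ has at most five real zeros when $\beta\ne\tilde\beta$. Hence any six levels give identifiability for every $f$.

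### 3.4 Verifiability

One could hope to exclude the counterexamples by checking that the residuals are normal. For Robit links and a binary instrument, no such check can succeed.

**Proposition 3.7.** *Let $\Psi$ be a Robit link and let $q=2$. Fix the shifts, the law of $z$, a normal density $f_0$, and $\phi$ with $\beta\ne0$. There are densities*
$$
f_L=(1-\eta_L)f_0+\eta_Lf_0(\cdot-x_L),\qquad \eta_L\to0,
$$
*and parameters $\tilde\phi_L$ equivalent to $\phi$ under $f_L$, such that, as $L\to\infty$:*

*(a) the observed law under $(f_L,\phi)$ converges in total variation to that under $(f_0,\phi)$;*

*(b) $|E_\phi[y]-E_{\tilde\phi_L}[y]|\to\infty$, where both means are computed with $f_L$.*

*Consequently, at any sample size, a test whose rejection probability is at most $\gamma$ under every unidentifiable two-component normal mixture model has power at most $\gamma$ at $(f_0,\phi)$.*

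The passage from approximation to nontestability follows Canay, Santos and Shaikh (2013), who used it for the completeness condition. The slopes $\tilde\beta_L$ in our construction are unbounded, so the proposition does not cover an analysis that bounds $\beta$ in advance.

## 4. Numerical example

The failure in Theorem 3.4 does not require extreme response probabilities. Take the Cauchy link $\Psi(t)=1/2+\pi^{-1}\arctan t$, shifts $(0,1)$, and parameters $\phi=(0,1)$ and $\tilde\phi=(0,2)$. For ease of calculation, let the error take the values $-3,-2,1$ with probabilities $p_1,p_2,p_3$. To five decimal places, the equations (1) are
$$
\begin{aligned}
9.25875\,p_1+6.04812\,p_2&=0.16020\,p_3,\\
6.04812\,p_1+2.77582\,p_2&=0.08856\,p_3 .
\end{aligned}
$$
Their normalized solution is $(p_1,p_2,p_3)\approx(0.0082,0.0134,0.9784)$. The system has rank two, so a nearby positive solution exists when each atom is replaced by a narrow normal density.

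**Table 1.** Two Cauchy mechanisms with the same observed law.

| $(\alpha,\beta)$ | Response rate, $z=1$ | Response rate, $z=2$ | Mean of $y$, $z=1$ | Mean of $y$, $z=2$ |
|---|---|---|---|---|
| $(0,1)$ | 0.678 | 0.796 | 0.599 | 1.696 |
| $(0,2)$ | 0.678 | 0.796 | 0.229 | 1.450 |

At the support points, all response probabilities lie between 0.05 and 0.93. About 2% of the respondents have low outcomes, and this is enough to leave the slope undetermined between 1 and 2.

## 5. Conclusion

We have determined when the monotone likelihood ratio condition of Beppu and Morikawa (2024) can be dropped in a location model with a binary instrument: exactly when the link satisfies (C3). For the Probit, Robit and complementary log-log links, additional levels cannot replace an assumption on the errors. Trying several links as a sensitivity analysis therefore changes the assumptions needed for identification, as well as the shape of the response curve.

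Our negative results concern the worst case over $f$. They do not say that a particular or typical error density is unidentifiable. For $q\ge3$, we have not classified the asymmetric links, and we do not know whether the tail limit in (C4) can be dispensed with.

## References

Beppu, K., Choi, J., Morikawa, K. and Im, J. (2022). Identification enhanced generalised linear model estimation with nonignorable missing outcomes. arXiv:2204.10508.

Beppu, K. and Morikawa, K. (2024). Verifiable identification condition for nonignorable nonresponse data with categorical instrumental variables. *Statistical Theory and Related Fields*, 8. arXiv:2304.02270.

Canay, I. A., Santos, A. and Shaikh, A. M. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica*, 81, 2535–2559.

D'Haultfœuille, X. (2010). A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154, 1–15.

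Eggleston, H. G. (1958). *Convexity*. Cambridge University Press.

Lee, D., Morikawa, K. and Kim, J. K. (2026). A semiparametric model approach to data integration under missing not at random. arXiv:2610.41937.

Li, P., Qin, J. and Liu, Y. (2023). Instability of inverse probability weighting methods and a remedy for nonignorable missing data. *Biometrics*, 79. arXiv:2507.17137.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *Journal of the American Statistical Association*, 111, 1673–1683.

Miao, W., Liu, L., Li, Y., Tchetgen Tchetgen, E. J. and Geng, Z. (2024). Identification and semiparametric efficiency theory of nonignorable missing data with a shadow variable. *ACM/IMS Journal of Data Science*, 1.

Quah, J. K.-H. and Strulovici, B. (2012). Aggregating the single crossing property. *Econometrica*, 80, 2333–2348.

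Riddles, M. K., Kim, J. K. and Im, J. (2016). A propensity-score-adjustment method for nonignorable nonresponse. *Journal of Survey Statistics and Methodology*, 4, 215–245.

Wang, S., Shao, J. and Kim, J. K. (2014). An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 24, 1097–1116.

## Appendix A. Technical proofs

We begin with three lemmas. For distinct shifts $\mu_1,\dots,\mu_q$, in any order, and $c\in\mathbb R^q$, write
$$
T_cF(y)=\sum_{j=1}^q c_jF(y+\mu_j).
$$
A function $F$ is *balanced for $\mu$* if $T_cF$ takes a negative value for every $c\ne0$. Two invariance properties follow directly from the definition.

- Balance is unaffected by a common translation of the shifts, or by multiplying $F$ by $Ce^{sy}$ with $C\neq0$.
- If $F$ is balanced for $\mu$ and $b\ne0$, then $F(a+by)$ is balanced for $\mu/b$.

An affine substitution in a function $K$ of the form (1) gives another function of that form.

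**Lemma A.1.**

*(a) If $F_n\to F$ pointwise and $F$ is balanced, then $F_n$ is balanced for all large $n$.*

*(b) If the function $K$ in (1) is balanced for $\mu$, then for all small $\sigma$ there is a $q$-component mixture with scale $\sigma$ under which $\phi$ and $\tilde\phi$ are admissible and equivalent.*

*Proof.* (a) Otherwise there are unit vectors $c_n$ with $T_{c_n}F_n\ge0$ along a subsequence. Any limit point $c$ is a unit vector with $T_cF\ge0$.

(b) Put $K_\sigma(y)=\int K(y+\sigma x)\rho(x)\,dx$ and $b=\max(|\beta|,|\tilde\beta|)$. For $y$ in a bounded set and $\sigma\le\sigma_0$, both terms of $K(y+\sigma x)$ are bounded by $w(-C-b\sigma_0|x|)$ for a constant $C$. By the choice of $\rho$, this bound is integrable against $(1+|x|)\rho(x)$ when $\sigma_0$ is small. Thus both parameters are admissible, with finite outcome means, for every mixture of scale $\sigma\le\sigma_0$. By dominated convergence, $K_\sigma$ is continuous and tends to $K$ pointwise as $\sigma\to0$. By (a), it is balanced for small $\sigma$.

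The origin then lies in the convex hull of the curve
$$
x\mapsto\big(K_\sigma(x+\mu_1),\dots,K_\sigma(x+\mu_q)\big),
$$
since otherwise a separating hyperplane would give $c\ne0$ with $T_cK_\sigma\ge0$. It therefore lies in the convex hull of a compact arc of this curve. Fenchel's refinement of Carathéodory's theorem states that each point in the convex hull of a compact connected subset of $\mathbb R^q$ is a convex combination of at most $q$ points of that subset (Eggleston, 1958, Theorem 18). Hence $\sum_{i=1}^qp_iK_\sigma(x_i+\mu_j)=0$ for all $j$, for suitable points $x_i$ and probabilities $p_i$. This is (1). ∎

Call a continuous function $F$ *flat* if it is nonzero for large $|y|$ and $F(y+x)/F(y)\to1$ as $|y|\to\infty$, uniformly for $x$ in bounded sets. A sufficient condition is that $F'/F\to0$ at both ends of the line. For $c\ne0$, let $m_k(c)=\sum_jc_j\mu_j^k$, and let $r(c)$ be the least $k$ with $m_k(c)\ne0$. The Vandermonde matrix is invertible, so $r(c)\le q-1$.

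**Lemma A.2.** *Let $F$ be flat.*

*(a) If $r=r(c)\ge1$, there is $H\in C^r(\mathbb R)$ such that $H/F\to1$ at both ends and $T_cF=\{m_r(c)/r!\}H^{(r)}$.*

*(b) If also $T_cF\ge0$, then $F$ has a limit in $[-\infty,\infty]$ at each end. If one of these limits is finite, then none of $H',\dots,H^{(r)}$ changes sign.*

*(c) Suppose that $F$ has opposite signs near the two ends. Then $T_cF\ge0$ implies $m_0(c)=0$. If in addition $F$ tends to zero at one end, then $F$ is balanced.*

*Proof.* (a) We use the Peano kernel
$$
\Lambda(x)=\frac{r}{m_r(c)}\sum_jc_j(\mu_j-x)_+^{r-1},
$$
where $x_+^0$ means $1\{x>0\}$. It is bounded. It vanishes outside $[\min_j\mu_j,\max_j\mu_j]$, because $m_0(c)=\dots=m_{r-1}(c)=0$. Taylor's formula with integral remainder gives
$$
T_cQ(y)=\frac{m_r(c)}{r!}\int\Lambda(x)Q^{(r)}(y+x)\,dx\qquad\text{for every }Q\in C^r(\mathbb R).
$$
Taking $Q(y)=y^r$ shows that $\int\Lambda=1$. Put $H(y)=\int\Lambda(x)F(y+x)\,dx$. Flatness gives $H/F\to1$. If $Q$ is an $r$-fold primitive of $F$, then $T_cQ=\{m_r(c)/r!\}H$. Differentiating this identity $r$ times proves (a).

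(b) Since $H^{(r)}$ does not change sign, $H^{(r-1)}$ is monotone. By downward induction, each $H^{(k)}$ with $0\le k<r$ is monotone near each end and has a limit there. The function $F$ has the same limits as $H$.

Suppose that $H$ has a finite limit at one end. Then $H^{(k)}\to0$ at that end for $1\le k<r$, since a nonzero limit would make $H$ unbounded. A monotone function that tends to zero at one end does not change sign. Applying this successively to $H^{(r-1)},\dots,H'$ proves (b).

(c) If $m_0(c)\ne0$, then $T_cF/F\to m_0(c)$ at both ends, so $T_cF$ takes both signs. Now suppose that $F$ tends to zero at one end and that $T_cF\ge0$ for some $c\ne0$. Then $r(c)\ge1$. By (b), $H$ is monotone and tends to zero at one end, so it does not change sign. This contradicts $H/F\to1$. ∎

**Lemma A.3.** *Let $g$ be positive, flat and nonconstant. Suppose that $g(y)g(-y)\to\lambda^2\in(0,\infty)$ as $y\to\infty$. Then, for any shifts $\mu$, there is $\tau\in\mathbb R$ such that $F_\tau(y)=(y-\tau)g(y)$ is balanced.*

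*Proof.* Suppose, to the contrary, that for each $\tau$ there is a unit vector $c_\tau$ with $T_{c_\tau}F_\tau\ge0$. By Lemma A.2(c), $m_0(c_\tau)=0$.

*Step I. The function $g$ has limits at both ends.* Let $c$ be a limit point of $c_\tau$ as $\tau\to-\infty$. Then $c\ne0$ and $m_0(c)=0$. Divide $T_{c_\tau}F_\tau(y)\ge0$ by $|\tau|$ at a fixed $y$. Separately, evaluate it at $y=\tau$ and divide by $g(\tau)$. In the limit, these two operations give
$$
T_cg\ge0,\qquad m_1(c)\ge0. \tag{A1}
$$
By Lemma A.2(b), the limits $g(\pm\infty)$ exist in $[0,\infty]$.

Replacing $g(y)$ by $g(-y)$ and $\mu$ by $-\mu$ preserves both the hypotheses and the supposition that no $F_\tau$ is balanced. We may therefore assume $g(-\infty)\ge g(+\infty)$, and choose $c$ satisfying (A1) after this reduction. Since $g(y)g(-y)$ is bounded, $g(+\infty)$ is finite. Let $r=r(c)\geq1$, and let $G$ be the function given by Lemma A.2(a) for $g$ and $c$. By Lemma A.2(b), none of $G',\dots,G^{(r)}$ changes sign.

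*Step II. The two limits differ.* If they are equal, the monotone function $G$ is constant, and so $T_cg=0$. Then $h=g-g(+\infty)$ satisfies $T_ch=0$ and vanishes at infinity. The distributional Fourier transform of $h$ is supported on the real zeros of the nonzero entire function $\sum_jc_je^{i\mu_j\xi}$. These zeros form a discrete set.

For a Schwartz function $\chi$ with compactly supported Fourier transform, $h*\chi$ is therefore a finite sum of polynomials times functions $e^{i\xi y}$ with real $\xi$. It tends to zero at infinity, so it is identically zero. As $\chi$ is arbitrary, $h=0$. This contradicts the assumption that $g$ is nonconstant.

*Step III. The function $g$ grows linearly on the left.* By Step II, $G$ is nonincreasing and nonconstant. If $r=1$, then (A1) gives $m_1(c)>0$ and $m_1(c)G'\ge0$, which is impossible. Hence $r\ge2$, and $G'$ is monotone. It is nonpositive, tends to zero at $+\infty$, and is not identically zero. Thus $G'(-\infty)=-A$ for some $A\in(0,\infty]$. As $y\to\infty$, it follows that
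$$
g(-y)/y\to A,\qquad y\,g(y)\to\lambda^2/A .
$$
If $A=\infty$, then $F_0$ tends to zero at $+\infty$ and is balanced by Lemma A.2(c). Hence $A<\infty$.

*Step IV. Rescaling.* By Step III, as $L\to\infty$,
$$
J_L(y):=L^{-2}F_{-2L}(Ly)=(y+2)\frac{g(Ly)}{L}\ \longrightarrow\ J(y):=A(y+2)(-y)_+
$$
uniformly on bounded sets. Write $d=c_{-2L}$. For every nonnegative $\chi\in C_c^\infty(\mathbb R)$,
$$
\int J_L(y)\sum_jd_j\,\chi(y-\mu_j/L)\,dy\ge0. \tag{A2}
$$
Taylor's formula gives
$$
\sum_jd_j\,\chi(y-\mu_j/L)=\sum_{k=0}^{q-1}a_{k,L}(-1)^k\chi^{(k)}(y)+O(L^{-q}),\qquad a_{k,L}=\frac{m_k(d)}{k!\,L^k}.
$$
The remainder is uniform in $y$ and is supported in a fixed compact set.

Since $d$ is a unit vector and the Vandermonde matrix is invertible, $N_L=\max_k|a_{k,L}|$ is at least a positive constant times $L^{-(q-1)}$. Along a subsequence, the ratios $a_{k,L}/N_L$ converge to the coefficients of a nonzero polynomial $P$. Dividing (A2) by $N_L$ and passing to the limit shows that the distribution $P(d/dy)J$ is nonnegative.

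This distribution is thus a nonnegative measure. It is supported on $(-\infty,0]$ and has a polynomial density on $(-\infty,0)$. For $s>0$, its integral of $e^{sy}$ equals
$$
P(-s)\int e^{sy}J(y)\,dy=2A\,P(-s)\,\frac{s-1}{s^3}.
$$
The right side vanishes at $s=1$, so the measure is zero. The right side must then vanish for all $s>0$, contradicting $P\ne0$. ∎

### Proof of Theorem 3.1

Clearly (a) implies (b).

*Step I. An identity for two-point errors.* Fix $(\alpha,\beta)$, points $y_1<y_2$ and weights $p_1,p_2>0$. The function $w$ is a bijection from $\mathbb R$ onto $(0,\infty)$ with $w'<0$. Hence the equation
$$
\sum_{i=1}^2p_i\,w\{a(b)+by_i\}=\sum_{i=1}^2p_i\,w(\alpha+\beta y_i)
$$
defines a unique continuously differentiable function $a(b)$, with $a(\beta)=\alpha$. Put
$$
t_i=a(b)+by_i,\qquad V=\sum_ip_iv(t_i),\qquad \omega_i=p_iv(t_i)/V,\qquad S(b)=bV .
$$
A dot denotes differentiation in $b$. The defining equation gives $\omega_1\dot t_1+\omega_2\dot t_2=0$. Also $\dot t_2-\dot t_1=y_2-y_1$. Therefore $\dot t_1=-\omega_2(y_2-y_1)$ and $\dot t_2=\omega_1(y_2-y_1)$. Since $t_2-t_1=b(y_2-y_1)$, we obtain
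$$
\dot S(b)=V\Big[1-\omega_1\omega_2\,(t_2-t_1)\{\ell'(t_1)-\ell'(t_2)\}\Big]. \tag{A3}
$$
Moreover, the function $K$ in (1) with $\tilde\phi=(a(b),b)$ satisfies
$$
\sum_ip_iK(y_i)=0,\qquad \sum_ip_iK'(y_i)=S(b)-S(\beta). \tag{A4}
$$

*Step II. (c) implies (a).* Let $\phi$ and $\tilde\phi$ be distinct and admissible. By (2), it is enough to treat $\beta<\tilde\beta$. Take any $y_1<y^*<y_2$ and set $p_i=1/|K(y_i)|$. Then $\sum_ip_iK(y_i)=0$, so $a(\tilde\beta)=\tilde\alpha$. Since $\omega_1\omega_2\le1/4$, (C3) and (A3) show that $S$ is nondecreasing. By (A4),
$$
\frac{K'(y_1)}{K(y_1)}\le\frac{K'(y_2)}{K(y_2)}\qquad\text{whenever }y_1<y^*<y_2 .
$$
This is a differential form of the signed-ratio monotonicity of Quah and Strulovici (2012).

Choose a real $\kappa$ between the supremum of the left side and the infimum of the right side. Then $K'-\kappa K\ge0$ everywhere, so $\bar K(y)=e^{-\kappa y}K(y)$ is nondecreasing. With $D_j=R_j(\phi)-R_j(\tilde\phi)$,
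$$
e^{-\kappa\mu_2}D_2-e^{-\kappa\mu_1}D_1=\int\{\bar K(x+\mu_2)-\bar K(x+\mu_1)\}e^{\kappa x}f(x)\,dx .
$$
The integral converges absolutely by admissibility. Its integrand is nonnegative, and is positive when $x+\mu_1<y^*<x+\mu_2$. Thus $D_1$ and $D_2$ cannot both vanish.

*Step III. (b) implies (c).* Suppose that (C3) fails at a pair $s<t$. In Step I, take $(\alpha,\beta)=(0,1)$, $(y_1,y_2)=(s,t)$ and $p_i=1/v(y_i)$. At $b=1$ we have $\omega_1=\omega_2=1/2$, so (A3) gives $\dot S(1)<0$.

Fix $b>1$ with $S(b)<S(1)$, and put $J(x)=\sum_ip_iK(y_i+x)$. By (A4), $J(0)=0$ and $J'(0)<0$. Hence $J(-\eta)>0>J(\eta)$ for some $\eta>0$.

Consider the shifts $(-\eta,\eta)$, and suppose that $T_cK\ge0$. Then $c$ has a nonnegative inner product with $(J(-\eta),J(\eta))$, whose signs are $(+,-)$. The same is true of $(K(y-\eta),K(y+\eta))$ at $y=y^*-2\eta,\ y^*,\ y^*+2\eta$, whose signs are $(-,-)$, $(-,+)$ and $(+,+)$. There is one vector in each open quadrant, so $c=0$.

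Thus $K$ is balanced for $(-\eta,\eta)$, and $K\{2\eta y/(\mu_2-\mu_1)\}$ is balanced for $\mu$. Lemma A.1(b) shows that (b) fails. ∎

### Proof of Corollary 3.2

For a Logistic link, $\ell'$ is constant and (C3) holds.

Conversely, (C3) says that $\ell'(s)\le\ell'(t)+4/(t-s)$ for $s<t$. Letting $t\to\infty$ shows that $\ell'$ tends to $\sup\ell'$ at $+\infty$. Letting $s\to-\infty$ shows that it tends to $\inf\ell'$ at $-\infty$.

Since $v$ is integrable near $+\infty$, we have $\sup\ell'\le0$. Thus $\ell'$ is bounded near $+\infty$, $v'=\ell'v$ is integrable there, and $v\to0$. We also have $w\to0$ at $+\infty$ and $w\to\infty$ at $-\infty$. L'Hôpital's rule now shows that $w'/w$ has the same limit as $w''/w'=\ell'$ at each end.

For a symmetric link, $\log w$ is odd, so $w'/w$ is even. Hence $\inf\ell'=\sup\ell'$, and $v$ is an exponential function. Together with $w(+\infty)=0$ and $w(0)=1$, this gives $w(t)=e^{-\lambda t}$ for some $\lambda>0$. ∎

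### Proof of Theorem 3.4

We first record some consequences of (C4). We have $\psi\to0$ at $+\infty$. This is clear if $\lambda=\infty$, and otherwise follows because $\psi$ and $\psi'$ are both integrable there. L'Hôpital's rule gives $\psi/(1-\Psi)\to\lambda$. Now use symmetry and the formulas
$$
\frac{w'}{w}=-\frac{\psi}{\Psi(1-\Psi)},\qquad \ell'=\frac{\psi'}{\psi}-\frac{2\psi}{\Psi},\qquad v(t)v(-t)=\left\{\frac{w'(t)}{w(t)}\right\}^2 .
$$
As $|t|\to\infty$, they give
$$
\frac{w'(t)}{w(t)}\to-\lambda,\qquad\text{and, if }\lambda<\infty,\qquad \ell'(t)\to-\lambda,\quad v(t)v(-t)\to\lambda^2. \tag{A5}
$$

By Lemma A.1(b), it suffices to show that $K$ is balanced for all shifts. Reflecting $y$ and exchanging the two parameters if necessary, we may assume $0<\beta<\tilde\beta$. Then $K$ is negative near $-\infty$ and positive near $+\infty$.

*Case (i): (C4) holds with $\lambda=\infty$, as for the Probit link.* By (A5), $w(t+h)/w(t)\to0$ at both ends for every $h>0$. Therefore $K(y)\sim w(\alpha+\beta y)$ at $+\infty$, and $K(y)\sim-w(\tilde\alpha+\tilde\beta y)$ at $-\infty$. In particular, $K(y+h)/K(y)\to0$ at both ends.

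For $c\ne0$, let $\mu_j$ be the smallest shift with $c_j\ne0$. Then $T_cK(y)\sim c_jK(y+\mu_j)$ at both ends, so $T_cK$ takes both signs.

*Case (ii): (C4) holds with $\lambda=0$, as for the Robit links.* With $t^*=\alpha+\beta y^*$,
$$
K(y)=(y-y^*)\int_\beta^{\tilde\beta}v\{t^*+b(y-y^*)\}\,db .
$$
Hence $K'(y)/K(y)$ equals $1/(y-y^*)$ plus a weighted average of $b\,\ell'\{t^*+b(y-y^*)\}$ over $b\in[\beta,\tilde\beta]$. By (A5) and $\beta>0$, it tends to zero at both ends. Thus $K$ is flat. Since $K\to0$ at $+\infty$, Lemma A.2(c) applies.

*Case (iii): the complementary log-log link.* Here $w(t)=1/\{\exp(e^t)-1\}$. It is asymptotic to $e^{-t}$ at $-\infty$, and it decays faster than any exponential at $+\infty$. The integral
$$
I(s)=\int e^{s(y-y^*)}K(y)\,dy
$$
is therefore finite and continuous for $s>\tilde\beta$. It tends to $-\infty$ as $s\downarrow\tilde\beta$ and to $+\infty$ as $s\to\infty$. Choose $s$ with $I(s)=0$. Then $\int e^{sy}T_cK(y)\,dy=0$ for every $c$.

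As $t\to+\infty$, we have $w(t+h)/w(t)\to0$ for every $h>0$. The argument of Case (i) at that end shows that $T_cK$ is not identically zero when $c\ne0$. Being continuous, it takes a negative value. ∎

### Proof of Theorem 3.5

For a Logistic link, identifiability follows from Theorem 3.1. If $\lambda\in\{0,\infty\}$, Cases (i) and (ii) above and Lemma A.1(b) give the conclusion for every $\tilde\phi$ satisfying (2).

Suppose that $0<\lambda<\infty$ and that the link is not Logistic. Then $g(t)=e^{\lambda t}v(t)$ is positive and nonconstant. By (A5), it is flat and satisfies $g(t)g(-t)\to\lambda^2$. Lemma A.3 gives $\tau$ such that $(t-\tau)g(t)$ is balanced for the shifts $\beta\mu$. Multiplying by $e^{-\lambda t}$ shows that $(t-\tau)v(t)$ is balanced for these shifts too. As $\varepsilon\downarrow0$,
$$
\frac{w(t)-w\{t+\varepsilon(t-\tau)\}}{\varepsilon}\ \longrightarrow\ (t-\tau)v(t)
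$$
pointwise. By Lemma A.1(a), the numerator is balanced for $\beta\mu$ for all small $\varepsilon>0$. Substituting $t=\alpha+\beta y$ shows that $K$ is balanced for $\mu$ when
$$
\tilde\phi=\big(\alpha+\varepsilon(\alpha-\tau),\ (1+\varepsilon)\beta\big).
$$
This parameter differs from $\phi$ and tends to $\phi$ as $\varepsilon\downarrow0$. Lemma A.1(b) completes the proof. ∎

### Proof of Proposition 3.7

By reflection, assume $\beta>0$. For the Robit link with $\nu$ degrees of freedom, there are positive constants $C$ and $d_\nu$ such that $w(t)\le C(1+|t|)^\nu$ for all $t$, and $w(t)\sim d_\nu|t|^\nu$ as $t\to-\infty$. Every parameter is therefore admissible for every finite normal mixture.

Put $B=e^L$ and $\tilde\phi_L=(BL,B)$, and let $K_L$ be the corresponding function in (1). For $X\sim f_0$, define two vectors in $\mathbb R^2$ by
$$
U_{L,j}=E\,K_L(X+\mu_j),\qquad W_{L,j}(m)=-B^{-\nu}E\,K_L(X+m-L+\mu_j).
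$$
Because $X$ has normal tails,
$$
E\,w\{B(X+\mu_j+L)\}\le w(BL/2)+CB^\nu E\big[(1+|X+\mu_j+L|)^\nu;\ X+\mu_j<-L/2\big]\to0 .
$$
Hence $U_L\to(R_1,R_2)$, where $R_1>R_2>0$ are computed at $(f_0,\phi)$.

The term of $K_L$ involving $\phi$ contributes $O(L^\nu B^{-\nu})$ to $W_L(m)$, uniformly for bounded $m$. Also $B^{-\nu}w(Bx)\to d_\nu(-x)_+^\nu$, with the bound $C(1+|x|)^\nu$. By dominated convergence, uniformly for $m$ in bounded sets,
$$
W_{L,j}(m)\to W_j(m)=d_\nu\int_{-\infty}^0|x|^\nu f_0(x-m-\mu_j)\,dx>0 .
$$
As $m\to-\infty$, we have $W_j(m)\sim d_\nu|m|^\nu$, so $W_1(m)/W_2(m)\to1$. As $m\to+\infty$, the ratio $f_0(x-m-\mu_1)/f_0(x-m-\mu_2)$ tends to infinity uniformly on $x<0$, so $W_1(m)/W_2(m)\to\infty$.

Choose a compact interval at whose endpoints $W_1/W_2$ lies strictly on opposite sides of $R_1/R_2$. For large $L$, the intermediate value theorem gives $m_L$ in this interval such that
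$$
U_L=a_LW_L(m_L),
$$
where $a_L$ is positive and bounded. Define $x_L=m_L-L$ and $\eta_L/(1-\eta_L)=a_LB^{-\nu}$. Then
$$
\int K_L(y)f_L(y-\mu_j)\,dy=(1-\eta_L)U_{L,j}-\eta_LB^\nu W_{L,j}(m_L)=0 ,
$$
so $\phi$ and $\tilde\phi_L$ are equivalent under $f_L$.

Replacing $f_0$ by $f_L$ changes each respondents' law by at most $\eta_L=O(e^{-\nu L})$ in total variation. It changes $R_j(\phi)$ by $O(\eta_LL^\nu)\to0$. This proves (a).

For (b), note that $y^*=-L+o(1)$, and that $K_L(y)\to w(\alpha+\beta y)>0$ uniformly on $[0,1]$. The integrand in (3) is nonnegative. Restricting the integral to $[0,1]$ bounds each difference of conditional means below by a positive constant times $L$.

Finally, for any fixed sample size, (a) implies convergence in total variation of the joint laws of the independent observations. The rejection probability of a test under $(f_L,\phi)$ therefore converges to that under $(f_0,\phi)$. The former is at most $\gamma$ for all large $L$, and so is the limit. ∎
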